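# Global phase portrait of the residual method for definite generalized eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The residual method for $Ax=\mu Bx$, with $A$ symmetric and $B$ positive definite, moves along $-(Ax-r(x)Bx)$, where $r$ is the Rayleigh quotient. We ask whether the matrix $B$, or a fixed positive definite preconditioner, can change its global phase portrait. In continuous time they never do. A trajectory is determined by its two limiting eigenvectors and by its projection onto each intermediate eigenspace at the moment when $r$ crosses the corresponding eigenvalue. All admissible values of these data occur. Consequently the flow is topologically equivalent to that of a standard eigenvalue problem, through a homeomorphism that preserves $r$. For simple eigenvalues and a constant steplength below an explicit bound, the iteration itself is a Morse–Smale diffeomorphism of projective space, topologically conjugate to the power method. Spectral steplengths are not covered.

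**Key words:** Generalized eigenvalues; Residual method; Preconditioning; Morse–Smale systems; Topological conjugacy.

## 1 Introduction

Consider the eigenvalue problem

$$Ax=\mu Bx, \tag{1}$$

where $A$ is a real symmetric matrix of order $n\ge2$ and $B$ is symmetric positive definite (SPD). Its eigenvectors are the nonzero solutions of

$$F(x)\equiv Ax-r(x)Bx=0,\qquad r(x)=\frac{x^TAx}{x^TBx}. \tag{2}$$

Bello, La Cruz and Raydan [4] solve (2) by moving along $-F(x)$, or along $-M^{-1}F(x)$ for an SPD preconditioner $M$. When $B=M=I$, such a step rescales each eigencomponent separately. The span of any set of eigenvectors is then invariant, and the global behavior can be read off as for the power method (see [7, 13]). For general $B$ and $M$ these subspaces are not invariant. The stable and unstable manifolds of the eigenvectors become curved, and one would expect them to touch and acquire new intersections as the matrices vary. We ask whether this happens: *can $B$ or $M$ change the phase portrait of the method?*

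The existing analyses address other questions. In [4] it is shown that limit points are stationary. Knyazev and Neymeyr [10] bound the decrease of $r$ between consecutive eigenvalues. Alimisis, Kressner, Shao and Vandereycken [2] prove convergence from a larger neighborhood of the first eigenvector. General results [11] show that gradient methods with small constant steps avoid strict saddles almost surely. None of these describes the connections between eigenvectors. Smale's theorem [14] gives transversality for a generic gradient system, but it allows bifurcations within a family of such systems.

In this work we show that the family at hand has no bifurcations as long as the multiplicities of the eigenvalues stay fixed. For the continuous-time method we parametrize all trajectories, with no restriction on gaps, multiplicities or condition numbers (Theorem 2.1). This yields a topological equivalence with the case $B=M=I$ (Theorem 2.2). For simple eigenvalues $\mu_1<\dots<\mu_n$, we prove that the iteration $x_{k+1}=x_k-\alpha F(x_k)$ is conjugate to the power method whenever

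$$0<\alpha\le \frac{1}{8\sqrt{\kappa}\,\|B\|\,(\mu_n-\mu_1)}, \tag{3}$$

where $\kappa$ is the condition number of $B$ (Theorem 3.1). A preconditioned version follows. To our knowledge these results are new.

The strategy of deriving transversality from a monotone quantity goes back to Henry [8], Angenent [3], and Fusco and Oliva [6], who count sign changes in parabolic and tridiagonal systems. No such count is available here. We use instead a Rayleigh quotient for the adjoint equation, in the spirit of the logarithmic convexity method of Agmon and Nirenberg [1].

## 2 Residual Flow and Transversality Analysis

Let $\mu_1<\dots<\mu_s$ be the distinct eigenvalues of (1), with $s\ge2$. Let $E_l$ be the eigenspaces, $m_l$ their dimensions, and $P_l$ the Euclidean orthogonal projectors onto them. We write $S$ for the Euclidean unit sphere, $S_l=S\cap E_l$, $\|y\|_B^2=y^TBy$, and $H=A-r(x)B$. Then $F=Hx$, $x^TF=0$, and

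$$\nabla r(x)=\frac{2F}{\|x\|_B^2},\qquad DF(x)=H-\frac{2\,Bx\,F^T}{\|x\|_B^2}. \tag{4}$$

The *residual flow*

$$\dot x=-F(x) \tag{5}$$

preserves $S$, and $\dot r=-2\|F\|^2/\|x\|_B^2$ along it. We consider it on $S$ and identify trajectories that differ by a time shift.

**Remark 2.1.**

(i) The substitution $y=M^{1/2}x$ turns the direction $-M^{-1}F$ into the residual direction of the pencil $(M^{-1/2}AM^{-1/2},M^{-1/2}BM^{-1/2})$. All results of this section therefore hold with any SPD preconditioner, with norms and projectors taken in the $M$ inner product.

(ii) Let $C=B^{-1/2}AB^{-1/2}$. The pencils

$$(A_\sigma,B_\sigma)=(B^{\sigma/2}CB^{\sigma/2},\,B^\sigma),\qquad 0\le\sigma\le1, \tag{6}$$

join $(C,I)$ to $(A,B)$. They have the same eigenvalues and multiplicities, their eigenspaces vary smoothly, and $B_\sigma$ has condition number at most $\kappa$.

(iii) At $a\in S_j$, the matrix $DF(a)=A-\mu_jB$ is symmetric with kernel $E_j$. It has $\sum_{l<j}m_l$ negative and $\sum_{l>j}m_l$ positive eigenvalues. Thus $S_j$ is a normally hyperbolic manifold of equilibria, and the invariant manifold theorem [5, 9] gives the following. The sets $W^u(a)$ and $W^s(a)$ of points tending to $a$ as $t\to-\infty$ and $t\to+\infty$ are immersed manifolds. They are tangent at $a$ to the negative and the positive spectral subspace of $A-\mu_jB$, respectively. Their local discs depend continuously on $a$ and $\sigma$ in the $C^1$ topology. These discs contain every half-trajectory that tends to $a$ within a small neighborhood of uniform size.

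It is convenient to use the value of $r$ as a parameter. A *path* on $[\mu_i,\mu_j]$ is a continuous map $\gamma$ into $S$ such that $r(\gamma(\rho))=\rho$ and

$$\gamma'(\rho)=\frac{\|\gamma\|_B^2}{2\|F(\gamma)\|^2}\,F(\gamma) \tag{7}$$

whenever $\rho$ is not an eigenvalue. A path with ends in $S_i$ and $S_j$ is a chain of trajectories of (5). It breaks exactly at those intermediate $\mu_l$ for which $\gamma(\mu_l)\in S_l$, that is, $\|P_l\gamma(\mu_l)\|=1$.

**Proposition 2.1.** *Every nonconstant trajectory runs from a point of some $S_j$ to a point of some $S_i$, with $i<j$. Every sequence of paths on $[\mu_i,\mu_j]$ for pencils (6) with $\sigma_k\to\sigma$ has a subsequence that converges uniformly to a path for $(A_\sigma,B_\sigma)$.*

*Proof.* Let $x\in S$, $\rho=r(x)\in(\mu_l,\mu_{l+1})$ and $y=B^{1/2}x/\|x\|_B$. The matrix $(C-\mu_lI)(C-\mu_{l+1}I)$ is positive semidefinite, which gives Temple's inequality

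$$\frac{F^TB^{-1}F}{\|x\|_B^2}=\|(C-\rho I)y\|^2\ge(\rho-\mu_l)(\mu_{l+1}-\rho).$$

Hence solutions of (7) satisfy

$$\|\gamma'(\rho)\|\le\frac{\sqrt\kappa}{2\sqrt{(\rho-\mu_l)(\mu_{l+1}-\rho)}}.$$

This bound is integrable. Trajectories therefore have finite length and converge at both ends, necessarily to equilibria. The bound also makes the paths equicontinuous, and (7) passes to uniform limits on compact subintervals of each gap. □

Along a trajectory, the variational equation is $\dot v=-DF(x)v$. By (4) its adjoint is

$$\dot w=Hw-2cF,\qquad c=\frac{x^TBw}{\|x\|_B^2}, \tag{8}$$

and $w^Tv$ is constant. The next identity is the key to the analysis.

**Proposition 2.2.** *For a nonzero solution of (8), the quotient $\vartheta=w^THw/\|w\|^2$ satisfies*

$$\frac{\|w\|^2}{2}\,\dot\vartheta=\|(H-\vartheta I)w-cF\|^2+\frac{\|F\|^2}{\|x\|_B^2}\,\|w-cx\|_B^2\ \ge0. \tag{9}$$

*Proof.* Put $y=(H-\vartheta I)w$, so that $y^Tw=0$ and $y^THw=\|y\|^2$. Since $\dot H=2\|F\|^2B/\|x\|_B^2$,

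$$\frac{\|w\|^2}{2}\,\dot\vartheta=y^T\dot w+\frac12w^T\dot Hw=\|y\|^2-2c\,y^TF+\frac{\|F\|^2}{\|x\|_B^2}\|w\|_B^2 .$$

Now substitute $\|w\|_B^2=c^2\|x\|_B^2+\|w-cx\|_B^2$. □

Let $x(t)$ run from $a\in S_j$ to $b\in S_i$. For $i<l<j$, let $\tau_l$ be the time at which $r=\mu_l$. Choose the time origin so that $r(x(0))<\mu_{i+1}$, which makes every $\tau_l$ negative. Let $v(t)$ denote the solution of the variational equation with initial value $v$. Since $H$ annihilates $E_l$ at time $\tau_l$,

$$P_lF(x(\tau_l))=0. \tag{10}$$

**Proposition 2.3.** *The linear map*

$$L:T_{x(0)}W^u(a)\times T_{x(0)}W^s(b)\to T_{x(0)}S\times\prod_{i<l<j}E_l,\qquad L(v,v')=\big(v-v',\,(P_lv(\tau_l))_l\big),$$

*is onto. Its kernel is spanned by $(F(x(0)),F(x(0)))$.*

*Proof.* Suppose that $(w_0,(e_l)_l)$, with $w_0\perp x(0)$ and $e_l\in E_l$, is orthogonal to the range. Let $w$ solve (8) away from the times $\tau_l$, with

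$$w(0)=w_0,\qquad w(\tau_l^-)=w(\tau_l^+)+e_l .$$

For $t\ge0$ we have $w(t)\perp T_{x(t)}W^s(b)$. For $t$ smaller than all the $\tau_l$ and $v\in T_{x(0)}W^u(a)$,

$$w(t)^Tv(t)=w_0^Tv+\sum_le_l^Tv(\tau_l)=0,$$

so that $w(t)\perp T_{x(t)}W^u(a)$.

Let $Q=w^THw$. This function is continuous at $\tau_l$, because $He_l=0$ there. On each interval between jumps, either $w\equiv0$ or $\vartheta$ is nondecreasing.

As $t\to-\infty$, the space $T_{x(t)}W^u(a)$ tends to the negative spectral subspace of $A-\mu_jB$. If $w\ne0$ on the first interval, it follows that $\lim_{t\to-\infty}\vartheta\ge0$. Thus $Q\ge0$ on the first interval, and by monotonicity and continuity on all of them. The same argument at $t\to+\infty$ gives $Q\le0$ everywhere. Hence $Q\equiv0$.

Since $F\neq0$, identity (9) now shows that $w(t)$ is a multiple of $x(t)$ on every interval. From $w_0\perp x(0)$ we get $w=0$ on the last interval. Then $e_{i+1}=w(\tau_{i+1}^-)$ is a multiple of $x(\tau_{i+1})$, which is not an eigenvector, so $e_{i+1}=0$. Continuing backward, all $e_l$ vanish. Therefore $L$ is onto.

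The domain has dimension $n+\sum_{i<l<j}m_l$, one more than the target. The stated vector lies in the kernel by (10), since $F(x(t))$ solves the variational equation. □

The theorem below lists all nonconstant trajectories.

**Theorem 2.1.** *Let $i<j$, $a\in S_j$ and $b\in S_i$. For $i<l<j$, let $\xi_l\in E_l$ with $\|\xi_l\|<1$. Then exactly one trajectory of (5) runs from $a$ to $b$ and satisfies*

$$P_lx(t)=\xi_l\quad\text{when}\quad r(x(t))=\mu_l,\qquad i<l<j .$$

*Every nonconstant trajectory is obtained in this way.*

*Proof.* The last assertion follows from Proposition 2.1. For the first, let the pencil vary in (6), and let $N(\omega)$ be the number of solutions for the data $\omega=(\sigma,a,b,(\xi_l))$. We show that $N$ is finite and locally constant.

*Local uniqueness and continuation.* Fix a solution $x(t)$ for $\omega$, and let $\Sigma=S\cap F(x(0))^\perp$. This section is transverse to the flow at $x(0)$. Flowing the local discs of Remark 2.1(iii) for a bounded time gives pieces $U$ of $W^u(a)\cap\Sigma$ and $Z$ of $W^s(b)\cap\Sigma$ through $x(0)$. They continue to nearby data $\omega'$, continuously in the $C^1$ topology.

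On $U\times Z$ consider the equations

$$y=y',\qquad P_lx_y(\tau_l(y))=\xi_l\quad(i<l<j),$$

where $x_y$ is the trajectory through $y$. We use a chart of $\Sigma$ and identify nearby eigenspaces by orthogonal projection. By (10), the variation of $\tau_l$ does not contribute to the derivative. The derivative is thus the restriction of $L$ to pairs orthogonal to $F(x(0))$, which is an isomorphism onto $T_{x(0)}\Sigma\times\prod E_l$ by Proposition 2.3.

The implicit function theorem gives a unique nearby solution for every $\omega'$ near $\omega$. Moreover, any solution for $\omega'$ whose path is uniformly close to that of $x$ lies in the local discs near its ends. It therefore coincides with this continuation.

*Compactness.* Let $\omega_k\to\omega$, and take a solution for each $\omega_k$. By Proposition 2.1, a subsequence of their paths converges uniformly to a path with data $\omega$. This path does not break, because $\|\xi_l\|<1$. It is thus a solution for $\omega$. Together with the previous step, this shows that $N$ is finite and locally constant.

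*Counting.* Any data can be deformed to data with $\sigma=0$ and all $\xi_l=0$. For $\sigma=0$ the trajectories are $e^{-tC}y/\|e^{-tC}y\|$, and the conditions force $y$ to be a positive combination of $a$ and $b$. There is exactly one such trajectory. Hence $N\equiv1$. □

In particular, unit eigenvectors of consecutive eigenvalues are joined by exactly one trajectory, for every $B$ and $M$. Also, no preconditioner can rule out a sequence of plateaus. Taking the $\xi_l$ close to unit vectors produces trajectories that pass arbitrarily near any chosen eigenvectors of distinct intermediate eigenvalues.

**Theorem 2.2.** *The manifolds $W^u(a)$ and $W^s(b)$ are transverse along every nonconstant trajectory from $a$ to $b$. There is an odd homeomorphism $\psi:S\to S$ such that*

$$\psi(x)^TC\,\psi(x)=r(x),$$

*and $\psi$ maps the trajectories of (5) onto the curves $e^{-tC}y/\|e^{-tC}y\|$, preserving the direction of time.*

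*Proof.* Transversality is the surjectivity of the first component of $L$.

Let $D_l$ be the closed unit ball of $E_l$, and set

$$K=S_1\times D_2\times\dots\times D_{s-1}\times S_s .$$

Given $\xi\in K$, cut the range of indices wherever $\|\xi_l\|=1$ and apply Theorem 2.1 to each piece. This gives a unique path $\gamma_\xi$ on $[\mu_1,\mu_s]$ with $P_l\gamma_\xi(\mu_l)=\xi_l$ for all $l$. By uniqueness and Proposition 2.1, it depends continuously on $\xi$.

Every point of $S$ lies on such a path. Thus $(\xi,\rho)\mapsto\gamma_\xi(\rho)$ is a continuous map of the compact space $K\times[\mu_1,\mu_s]$ onto $S$, and hence a quotient map.

To describe its fibers, let $i$ be the largest index with $\mu_i\le\rho$ and $\|\xi_i\|=1$. Let $j$ be the smallest index with $\mu_j\ge\rho$ and $\|\xi_j\|=1$. By Theorem 2.1,

$$\gamma_\xi(\rho)=\gamma_{\xi'}(\rho')\iff \rho=\rho'\ \text{ and }\ \xi_l=\xi_l'\ \text{ for }i\le l\le j .$$

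This relation does not involve the pencil. Identify the eigenspaces of $(A,B)$ and $(C,I)$ by linear isometries, and let $\tilde\gamma_\xi$ be the paths of $(C,I)$. Then $\psi(\gamma_\xi(\rho))=\tilde\gamma_\xi(\rho)$ defines a homeomorphism. It preserves the Rayleigh quotient and maps trajectories onto trajectories. It is odd because $\gamma_{-\xi}=-\gamma_\xi$. □

## 3 Implementation and Results for Constant Steplengths

### 3.1 Implementation details

From now on the eigenvalues are simple and (3) holds. We study the following iteration.

**Algorithm 1** (residual method with constant steplength)**.**

**Step 0.** Choose $x_0\ne0$ and $\alpha$ satisfying (3). Set $k:=0$.

**Step 1.** If $F(x_k)=0$, stop.

**Step 2.** Set $x_{k+1}=x_k-\alpha F(x_k)$ and $k:=k+1$, and go to Step 1.

Let $h=\alpha\|B\|(\mu_n-\mu_1)$, so that $h\sqrt\kappa\le1/8$. Replacing $(A,B)$ by $(\alpha(A-\mu_1B),B/\|B\|)$ replaces $F$ by $\alpha F$. In the proofs we may therefore assume that $\alpha=1$, $\|B\|=1$ and $0\le r\le h$. Then $-hB\preceq H\preceq hB$, and so

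$$\|By\|\le\|y\|_B\le\|y\|\le\sqrt\kappa\,\|y\|_B,\qquad \|Hy\|\le h\|y\|_B,\qquad \|DF\|\le3h . \tag{11}$$

Write $\Phi(x)=x-F(x)$ and $\delta_k=r(x_k)-r(x_{k+1})$, and let $F_k$, $H_k$ be the values of $F$, $H$ at $x_k$.

**Proposition 3.1.** *The map $\Phi$ induces a diffeomorphism of the projective space $\mathbb{RP}^{n-1}$. Along any orbit $(x_k)_{k\in\mathbb Z}$, the norms $\|x_k\|$ are bounded above and away from zero, and*

$$\delta_k\|x_{k+1}\|_B^2=2\|F_k\|^2-F_k^TH_kF_k,\qquad \delta_k\ge\frac75\,\frac{\|F_k\|^2}{\|x_k\|_B^2}. \tag{12}$$

*Proof.* With $F(0)=0$, the map $F$ is $3h$-Lipschitz on $\mathbb R^n$, and $3h<1$. So $\Phi$ is a bijection, and a diffeomorphism away from the origin. It commutes with multiplication by real scalars.

Expanding $x_{k+1}^TH_kx_{k+1}$ gives the identity in (12). The inequality follows from $\|x_{k+1}\|_B\le(1+h)\|x_k\|_B$ and $(2-h)/(1+h)^2\ge7/5$. Finally,

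$$\|x_k\|^2\le\|x_{k+1}\|^2=\|x_k\|^2+\|F_k\|^2\le(1+\delta_k)\|x_k\|^2,$$

and $\sum_k\delta_k\le h$. □

**Remark 3.1.** In the original variables, (12) and the bound $\|x_k\|^2\le e^h\|x_0\|^2$ show that the line search of [4], with sufficient decrease parameter $\gamma_0$, accepts every step of Algorithm 1 if $\gamma_0\alpha\|B\|\|x_0\|^2\le1$. This can be arranged by scaling $x_0$. Algorithm 1 is then the method of [4] with $\alpha_k\equiv\alpha$.

### 3.2 Conjugacy with the power method

A direct discretization of (9) leaves an error of order $h$ with no definite sign. The next proof shows that the leading part of this error telescopes.

**Proposition 3.2.** *Let $(x_k)_{k\in\mathbb Z}$ be a nonconstant orbit. Suppose that*

$$w_k=D\Phi(x_k)^Tw_{k+1},\qquad w_k^Tx_k=0,\qquad \sum_k\|w_k\|^2<\infty .$$

*Then $w_k=0$ for all $k$.*

*Proof.* Define

$$c_k=\frac{x_k^TBw_{k+1}}{\|x_k\|_B^2},\qquad z_k=w_{k+1}-c_kx_k,\qquad d_k=H_kz_k,$$

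$$p_k=\frac{\|F_k\|\,\|z_k\|_B}{\|x_k\|_B},\qquad q_k=\|d_k\|,\qquad f_k=|c_k|\,\|F_k\| .$$

The last three sequences are square summable, and we call their $\ell^2$ norms $p,q,f$. In one-step formulas we omit the index $k$ on vectors, matrices, $c$ and $\delta$, and write $+$ for $k+1$. By (4),

$$x^TBz=0,\qquad Hw_{k+1}=d+cF,\qquad w_k=w_{k+1}-(d-cF). \tag{13}$$

Since $w_{k+1}\perp x_+$ and $x_+^Tx=\|x\|^2$, we have

$$|c|\,\|x\|^2=|x_+^Tz|\le(1+h)\sqrt\kappa\,\|x\|\,\|z\|_B .$$

Therefore

$$hf_k\le(1+h)h\sqrt\kappa\;p_k\le p_k/7. \tag{14}$$

*The increment of $Q_k=w_k^TH_kw_k$.* From (13) and $H_+=H+\delta B$,

$$Q_{k+1}-Q_k=\delta\|z\|_B^2+2\|d\|^2-d^THd+2c\,d^THF+c^2\beta,$$

where $\beta=\delta\|x\|_B^2-2\|F\|^2-F^THF$. Let $g=F_+-F=\delta Bx_+-HF$. The Lipschitz bound gives $\|g\|\le3h\|F\|$. Using (12) and $x=x_++F$, we obtain

$$\beta=2F^Tg+\delta\|F\|_B^2\ \ge\ \|F_+\|^2-\|F\|^2-\|g\|^2 .$$

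By (12) and (14), it follows that

$$Q_{k+1}-Q_k\ge\Big(\frac75-\frac9{49}\Big)p_k^2+\frac{15}8q_k^2-\frac27p_kq_k+c_k^2\big(\|F_{k+1}\|^2-\|F_k\|^2\big). \tag{15}$$

*The variation of $c_k$.* The last equation of (13), at index $k+1$, reads

$$z+cx=z_++c_+x_+-d_++c_+F_+ .$$

Multiply it by $x_+^TB$ and use $x_+^TBz_+=0$, $x_+^TBz=-F^TBz$ and $x=x_++F$. This gives

$$(c_+-c)\big(\|x_+\|_B^2+x_+^TBF_+\big)=-F^TBz+x_+^TBd_+-c\,x_+^TBg .$$

Now $\|F_+\|\le h\|x_+\|_B$ and $\|x_+\|_B\ge(1-h)\|x\|_B$. Hence

$$|c_+-c|\,\|F_+\|\le\frac h{1-h}\Big(\frac{p_k}{1-h}+q_{k+1}+3hf_k\Big)\le\frac{8h}7\Big(\frac{11}7p_k+q_{k+1}\Big).$$

Also $|c_++c|\,\|F_+\|\le f_{k+1}+\frac{11}8f_k$. Summation by parts, the Cauchy–Schwarz inequality and (14) give

$$\Big|\sum_kc_k^2\big(\|F_{k+1}\|^2-\|F_k\|^2\big)\Big|=\Big|\sum_k(c_{k+1}^2-c_k^2)\|F_{k+1}\|^2\Big|\le\frac{19}7hf\Big(\frac{11}7p+q\Big)\le\frac37p\Big(\frac{11}7p+q\Big).$$

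*Conclusion.* Since $Q_k\to0$ at both ends, summing (15) over $\mathbb Z$ yields

$$0\ge\frac{19}{35}p^2-\frac57pq+\frac{15}8q^2 .$$

The form on the right is positive definite. Thus $p=0$, and $f=0$ by (14). Since no $F_k$ vanishes, all $z_k$ and $c_k$ are zero. □

Recall that a diffeomorphism of a closed manifold is *Morse–Smale* if its nonwandering set is finite and hyperbolic, and all stable and unstable manifolds are transverse. By the theorem of Palis and Smale [12], every diffeomorphism sufficiently $C^1$-close to such a map is topologically conjugate to it. The conjugacy class is therefore constant along a $C^1$-continuous path of Morse–Smale diffeomorphisms.

**Theorem 3.1.** *Suppose that (1) has simple eigenvalues and that (3) holds. Then Algorithm 1 induces a Morse–Smale diffeomorphism of $\mathbb{RP}^{n-1}$. For any $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1>\dots>\lambda_n>0$, there is a homeomorphism $\Psi$ of $\mathbb{RP}^{n-1}$ such that*

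$$\Psi([x_k])=\Lambda^k\,\Psi([x_0])\qquad\text{for all }x_0\ne0\text{ and }k\ge0 .$$

*Proof.* Let $u_i$ be the eigenvectors. By (12), $r$ decreases strictly away from the fixed points $[u_i]$, so these points form the nonwandering set. The derivative at $[u_i]$ is the restriction of $I-(A-\mu_iB)$ to $u_i^\perp$. Its eigenvalues lie in $[1-h,1+h]\setminus\{1\}$, so the fixed points are hyperbolic.

Suppose that $W^u([u_j])$ and $W^s([u_i])$ are not transverse at a point $[x_0]$, which cannot be a fixed point. A nonzero covector annihilating both tangent spaces lifts to a vector $w_0\perp x_0$. Extend it by $w_k=D\Phi(x_k)^Tw_{k+1}$. Since $D\Phi(x_k)x_k=x_{k+1}$, we have $w_k\perp x_k$ for all $k$.

As $k\to+\infty$, the tangent spaces of $W^s([u_i])$ at $[x_k]$ converge to the one at $[u_i]$. Hence $w_k/\|w_k\|$ approaches the negative spectral subspace of $A-\mu_iB$. Moreover $D\Phi(x_k)\to I-(A-\mu_iB)$. It follows that $\|w_k\|\ge\lambda\|w_{k+1}\|$ for some $\lambda>1$ and all large $k$. In the same way, $w_k$ decays geometrically as $k\to-\infty$. This contradicts Proposition 3.2, so the map is Morse–Smale.

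All pencils (6) satisfy (3), since $\|B_\sigma\|=1$ in our normalization. Our map is therefore conjugate to the one for $(C,I)$. Continue the deformation through

$$x\mapsto\big(I-C+\sigma r_C(x)I\big)x,\qquad r_C(x)=\frac{x^TCx}{x^Tx},$$

with $\sigma$ decreasing from $1$ to $0$. These maps induce diffeomorphisms, because they differ from the identity by $3h$-Lipschitz maps. In an orthonormal eigenbasis of $C$, continue further by linear interpolation from $I-C$ to $\Lambda$.

Each map in these last two families multiplies the coordinates by positive factors that decrease strictly with the index. So $r_C$ decreases strictly off the coordinate axes, and the axes are hyperbolic fixed points. The stable manifold of the $i$th axis consists of the points whose first nonzero coordinate is the $i$th. Its unstable manifold consists of those whose last nonzero coordinate is the $i$th. These manifolds are all transverse. The whole deformation thus consists of Morse–Smale diffeomorphisms, and the conjugacy follows. □

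In applications $M$ usually approximates $A$. The following form of the theorem suits that case.

**Corollary 3.1.** *Let $A$, $B$ and $M$ be SPD, and suppose that (1) has simple eigenvalues. Let the spectrum of $M^{-1}A$ lie in $[\nu_1,\nu_2]$ with $\nu_1>0$. If*

$$0<\alpha\le\frac{\mu_1}{8\nu_2}\sqrt{\frac{\nu_1}{\nu_2}},$$

*then the iteration*

$$x_{k+1}=x_k-\frac{\alpha}{r(x_k)}\,M^{-1}F(x_k)$$

*is topologically conjugate on $\mathbb{RP}^{n-1}$ to exact inverse iteration, $x_{k+1}=A^{-1}Bx_k$.*

*Proof.* The pencil $(-B,A)$ has Rayleigh quotient $-1/r$ and residual $F/r$. The spread of its eigenvalues is less than $1/\mu_1$. Apply Theorem 3.1 to this pencil after the substitution of Remark 2.1(i), and note that $A^{-1}B$ is similar to $\operatorname{diag}(1/\mu_1,\dots,1/\mu_n)$. □

Some bound on the steplength is necessary. For $A=\operatorname{diag}(0,1)$, $B=I$ and $\alpha>1$, the directions of $(1,0)^T$ and $(1,\sqrt{\alpha-1})^T$ have the same image, so no conjugacy exists. Thus (3) is within a factor of $8$ of the best possible bound when $\kappa=1$. We do not know whether the factor $\sqrt\kappa$ can be removed. The equivalences proved here are topological and give no convergence rates. They also do not cover the spectral coefficient of [4], which depends on two consecutive iterates.
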